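# Marginal Overlap Suffices for Off-Policy Evaluation with Noisy Contexts: A Fourth-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Marginalised estimators for Off-Policy Evaluation (OPE), such as the Marginal Ratio (MR) estimator, have a variance governed by the shift in the outcome or in an embedding, which can be far smaller than the shift between policies. Yet the MR weights are learned from policy ratios, so the policies must still overlap. We ask whether marginal overlap alone suffices when the embedding is never observed, and answer this for contexts in which some features are measured with Gaussian noise. If every action has probability bounded below given the *latent* features, the minimax error is $n^{-1/4+o(1)}$. The upper bound covers every behaviour policy, including deterministic ones, and needs no smoothness, outcome model or assumption on the context distribution. It is attained by weights that solve one linear equation. We also determine the rates under weaker conditions. A bounded embedding ratio for the target policy alone gives $\exp(-\Theta(\sqrt{\log n}))$, and a bounded outcome ratio gives no uniform consistency. The exponent $1/4$ persists in any dimension for bounded latent features, for unknown behaviour policies under a tail condition, and in sequential problems of any fixed horizon.

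## 1 Introduction

In a contextual bandit, a policy observes a context $X$, takes an action $A$ and produces an outcome $Y$. OPE seeks the mean outcome of a target policy from data logged by a behaviour policy. Inverse Probability Weighting (IPW) [2] and Doubly Robust (DR) estimation [3] use the ratio of the two policies, and without further structure this ratio governs the minimax risk [4]. Many deployed policies, such as clinical protocols and credit rules, are deterministic. For them the ratio does not exist.

Marginalisation suggests that policy overlap is more than one needs. Saito and Joachims [5] weight by the density ratio of a logged action embedding. Taufiq, Doucet, Cornish and Ton [1] extend this to any representation of $(X,A)$ that mediates the outcome, and show that the variance is smallest when the representation is $Y$ itself. Their MR estimator needs no logged embedding. However, they obtain its weights by regressing the policy ratio on $Y$. This leaves a basic question open:

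> If the policies do not overlap, but the distributions they induce on an unobserved representation do, can the policy value be estimated, and how accurately?

We answer this question when some features of the context are noisy measurements of the quantities that drive the outcome. Eckles et al. [6] used such noise for threshold rules on one score. We allow arbitrary policies and any number of noisy features. The table summarises the answer. In every row, an oracle given the relevant weights has error $O(n^{-1/2})$.

| Density ratio assumed bounded | Minimax error |
|---|---|
| Policy ratio | $n^{-1/2}$ (classical) |
| Latent embedding ratio, for all target policies | $n^{-1/4+o(1)}$ |
| Latent embedding ratio, for the given target | $\exp(-\Theta(\sqrt{\log n}))$ |
| Outcome ratio | does not tend to zero |

Our contributions are the following.

- Firstly, we introduce the Marginal Balance (MB) estimator and prove that it attains the minimax rate $n^{-1/4+o(1)}$. Our bounds also nearly match in how the subpolynomial factor depends on the overlap.
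- Secondly, we establish the last two rows of the table. The ordering of [1] is reversed: the ratios with smaller oracle variance give weaker guarantees when only their boundedness is known.
- Thirdly, we prove a dimension-free version for bounded latent features, using a new inequality for Gaussian mixtures.
- Finally, we extend the rate to unknown behaviour policies, policy optimisation, treatment effects and sequential decisions.

## 2 Background

### 2.1 Setup and Notation

The action set is $\{1,\dots,K\}$ with $K\ge2$, and $|Y|\le1$. We observe $n$ i.i.d. copies of $(X,A,Y)$ with $A\sim\pi^b(\cdot\mid X)$. The goal is to estimate $\theta=\mathbb E_{\pi^*}[Y]$. Both policies are known, except in Section 3.1.3. We write $\phi$ for the standard Gaussian density on $\mathbb R^d$, $\gamma$ for its law, and $C_d$ for constants depending only on $d$.

**Assumption 2.1 (Noisy features).** The context is $X=(Z,S)$ with $S=U+G\in\mathbb R^d$, where $G\sim\gamma$ is independent of $(Z,U)$. The vector $U$ is unobserved. The outcome is drawn from an unknown kernel $p(y\mid Z,U,A)$.

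The exactly observed features $Z$ may lie in any space. The law of $(Z,U)$ is unknown and arbitrary, and $\mu(z,u,a)=\mathbb E[Y\mid z,u,a]$ need only be measurable. A known nonsingular noise covariance, possibly depending on $Z$, reduces to this case by whitening. The *latent propensity* of a policy is
$$e_\pi(a\mid z,u)=\int\pi(a\mid z,s)\,\phi(s-u)\,ds .$$

### 2.2 Existing off-policy evaluation methodologies

The representation $R=(Z,U,A)$ satisfies $Y\perp (X,A)\mid R$, the condition under which [1, Appendix D] defines generalised marginalised inverse propensity scoring (G-MIPS). Consider the ratios
$$\rho(a,x)=\frac{\pi^*(a\mid x)}{\pi^b(a\mid x)},\qquad v(z,u,a)=\frac{e_{\pi^*}(a\mid z,u)}{e_{\pi^b}(a\mid z,u)},\qquad w(y)=\frac{p_{\pi^*}(y)}{p_{\pi^b}(y)} .$$
The IPW, G-MIPS and MR estimators are the sample means of $\rho Y$, $vY$ and $wY$. Each is unbiased when the corresponding target law is absolutely continuous with respect to the behaviour law. Any bound we place on a ratio includes this requirement. The three variances are non-increasing in the order listed [1, Proposition D.4].

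### 2.3 Limitation of existing methodologies

Suppose $\pi^b$ is deterministic and differs from $\pi^*$. Then $\rho$ does not exist, $v(R)$ cannot be evaluated because $U$ is hidden, and the regression of $\rho$ on $Y$ that yields $w$ [1, Lemma 3.1] is unavailable. Nevertheless, $v$ and $w$ may be small.

**Assumption 2.2 (Latent overlap).** Almost surely, $e_{\pi^b}(a\mid Z,U)\ge\eta$ for every action $a$.

Equivalently, $v\le1/\eta$ for every target policy, which implies $w\le1/\eta$. In words, each unit could have received each action had its measurement come out differently.

An *instance* consists of the two policies, the law of $(Z,U)$ and the outcome kernel. Among instances satisfying Assumption 2.1, we consider three classes:

- $\mathcal P_{\rm lat}(\eta)$, where Assumption 2.2 holds;
- $\mathcal P_{\rm var}(B)$, where $\mathbb E_{\pi^b}[v(R)^2]\le B$;
- $\mathcal P_{\rm out}(B)$, where $w\le B$.

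The minimax risk is $\mathfrak R_n(\mathcal P)=\inf_{\hat\theta}\sup_{\mathcal P}(\mathbb E(\hat\theta-\theta)^2)^{1/2}$, where $\hat\theta$ may depend on both policies.

## 3 Marginal Balance (MB) estimator

For any bounded weight function $g(z,s,a)$,
$$\mathbb E_{\pi^b}[gY]-\theta=\sum_a\mathbb E\Big[\mu(Z,U,a)\,\big\{\phi*(bg)-\phi*h\big\}(U)\Big].\tag{1}$$
In the $a$-th term, $b=\pi^b(a\mid Z,\cdot)$, $h=\pi^*(a\mid Z,\cdot)$ and $g=g(Z,\cdot,a)$. This is the analogue of the bias formula in [6]. It shows that $bg$ and $h$ need only be close after smoothing, which is possible even when their supports are disjoint.

For each $(z,a)$, we therefore let $g(z,\cdot,a)$ solve
$$\lambda g+\phi*(bg)=\phi*h,\tag{2}$$
where $\lambda>0$ is a regularisation parameter, and set
$$\hat\theta_{\rm MB}=\frac1n\sum_{i=1}^n g(x_i,a_i)\,y_i .$$
When the policy ratio exists, it solves (2) at $\lambda=0$.

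**Lemma 3.1.** *For measurable $b,h:\mathbb R^d\to[0,1]$ and $0<\lambda\le e^{-4}$, equation (2) has a unique bounded solution.*

### 3.1 Theoretical analysis

Let $L=\log(1/\lambda)$, and let $\chi_d$ be the maximum of the density of $|G|$. For $0<\eta\le1/2$, define
$$r=\sqrt d+\sqrt{2\log(4/\eta)},\qquad \Lambda=\frac{4e\chi_d\,r}{\eta},\qquad \varepsilon(\lambda,\eta)=\min_{k\ge1}\Big\{2\sqrt{\lambda/\eta}\,\Lambda^k+(2er^2/k)^{k/2}\Big\}.$$
Taking the least integer $k$ with $(2er^2/k)^k\le\lambda$ shows that, for fixed $d,\eta$ and $\lambda\to0$,
$$\varepsilon(\lambda,\eta)\le\sqrt\lambda\,\Lambda^{(1+o(1))L/\log L}=\lambda^{1/2-o(1)}.\tag{3}$$

**Proposition 3.2 (Variance and imbalance).** *The solution in Lemma 3.1 satisfies, for every $u\in\mathbb R^d$:*

*(i) $\phi*(bg^2)(u)\le C_dL^{3d}/\lambda$.*

*(ii) $|\phi*(bg)(u)-\phi*h(u)|\le C_dL^{3d/2}\varepsilon(\lambda,\eta)$, provided that either $\phi*b(u)\ge\eta$, or $\phi*b\ge\eta$ wherever $h>0$.*

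Both bounds are pointwise in $(z,u)$, so no assumption on the context distribution is needed. They lead to our main result. Put $\kappa_n=\log n/(4\log\log n)$.

**Theorem 3.3 (Fourth-root law).** *Fix $d$, $K$ and $0<\eta\le1/K$. For all sufficiently large $n$:*

*(a) With $\lambda=n^{-1/2}\Lambda^{-2\kappa_n}$, every instance in $\mathcal P_{\rm lat}(\eta)$ satisfies*
$$\big(\mathbb E(\hat\theta_{\rm MB}-\theta)^2\big)^{1/2}\le n^{-1/4}\Big(\frac{C_d\sqrt{\log(1/\eta)}}{\eta}\Big)^{\kappa_n}.$$
*The choice $\lambda=n^{-1/2}$, which does not use $\eta$, also gives error $n^{-1/4+o(1)}$.*

*(b) If $\eta\le1/(K+8)$, then*
$$\mathfrak R_n(\mathcal P_{\rm lat}(\eta))\ge n^{-1/4}\Big(\frac1{30\eta}\Big)^{\kappa_n}.$$
*This holds even if $Z$ is absent, $|U|\le1$ and the law of $U$ is known. For $K=2$ it holds with a deterministic behaviour policy.*

**Intuition.** Fix an action. Two candidate instances differ by a signed measure $\nu$ on the latent space. The data determine $F=\phi*\nu$ to accuracy about $n^{-1/2}$, but only where the action is played. Latent overlap places part of that region near every point of the support of $\nu$. Since $F$ is entire, the accuracy transfers to the support at a cost of $n^{o(1)}$. The target policy may also act far from the support, and there we use positive definiteness of the Gaussian kernel:
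$$\|F\|_\infty^2\le\iint\phi(u-u')\,d\nu(u)\,d\nu(u')=\int F\,d\nu .$$
Thus extrapolation to the whole space costs a single square root. Part (b) shows that this cost is unavoidable.

**Estimation of $w(y)$.** The regression of [1] remains valid with $g$ in place of $\rho$. Let $\tilde w(Y)=\mathbb E_{\pi^b}[g\mid Y]$. Since $w(Y)=\mathbb E_{\pi^b}[v\mid Y]$ and $Y\perp X\mid R$, Assumption 2.2 and Proposition 3.2 give
$$\mathbb E_{\pi^b}|\tilde w(Y)-w(Y)|\le\mathbb E_{\pi^b}\big|\mathbb E_{\pi^b}[g\mid R]-v(R)\big|\le C_dKL^{3d/2}\varepsilon(\lambda,\eta).$$

#### 3.1.1 Comparison with weaker forms of marginal overlap

The oracle G-MIPS and MR estimators only need overlap for the given target. The next result shows what these weaker conditions provide without an oracle.

**Theorem 3.4.** *Fix $d$, $K$ and $B>1$.*

*(a) For all sufficiently large $n$,*
$$e^{-10\sqrt{\log n}}\le\mathfrak R_n(\mathcal P_{\rm var}(B))\le e^{-\sqrt{\log n}/200}.$$
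*The lower bound holds even over instances with $v\le B$.*

*(b) For every $n$, $\mathfrak R_n(\mathcal P_{\rm out}(B))\ge\frac12\min(B-1,1)$.*

**Intuition.** A bounded ratio allows both latent propensities to be tiny. The behaviour policy may then play an action only on a very small region, from which extrapolation is costly. Uniform consistency survives, but accuracy $\epsilon$ takes $\exp(\Theta(\log^2(1/\epsilon)))$ samples instead of $\epsilon^{-4+o(1)}$.

#### 3.1.2 High-dimensional contexts

Theorem 3.3 does not depend on the dimension of $Z$. For bounded latent features, the dependence on $d$ can be removed too.

**Theorem 3.5.** *(a) Over instances in $\mathcal P_{\rm lat}(\eta)$ with Euclidean norm $|U|\le M$, the minimax risk is at most $n^{-1/4}e^{C\kappa_n}$ for all $n\ge16$ and all $d$. The constant $C$ depends only on $M$ and $\eta$.*

*(b) Without a restriction on $U$, no dimension-free rate exists. For $K=2$ and every $n$, we have $\mathfrak R_n(\mathcal P_{\rm lat}(1/5))\ge1/7$ once $d$ is large enough.*

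By Theorem 3.3(b), the exponent in (a) is sharp when $M\ge1$ and $\eta\le1/(K+8)$.

**Intuition.** In high dimension, $S$ lies at distance about $\sqrt d$ from $U$, so the data are no longer near the latent support. We instead join any set of Gaussian measure $e^{-H}$ to the bulk by random segments of length $O(\sqrt H)$. A fraction of order $1/\sqrt H$ of each segment is still approximately distributed as $\gamma$, and we interpolate from that part.

#### 3.1.3 Unknown behaviour policy

**Theorem 3.6.** *Fix $d,K,\eta,M$. Consider instances in $\mathcal P_{\rm lat}(\eta)$ with $Z$ absent and $\mathbb Ee^{|U|/M}\le2$. There is an estimator $\hat\theta(\pi)$, using none of $\pi^b$, $\eta$ or $M$, such that with probability $1-O(1/\log n)$,*
$$\sup_\pi\big|\hat\theta(\pi)-\mathbb E_\pi[Y]\big|\le n^{-1/4+o(1)}.$$
*The supremum is over all measurable policies, and the bounds are uniform over instances.*

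The estimator is a weighted Gaussian kernel ridge regression. Since the bound is uniform in $\pi$, the policy maximising $\hat\theta(\pi)$ has regret $n^{-1/4+o(1)}$ against the best of all policies, even if the logs contain no exploration.

#### 3.1.4 Other noise distributions

**Proposition 3.7.** *Replace $\phi$ in Assumptions 2.1 and 2.2 by a known density $\varphi$.*

*(a) Suppose that its Fourier transform satisfies $\hat\varphi\ge0$ and $\int\hat\varphi(\xi)e^{t|\xi|}d\xi<\infty$ for all $t$. Suppose also that each moment of $|S|$ obeys a fixed bound. Then the minimax risk is at most $n^{-1/4+o(1)}$.*

*(b) For Laplace noise, $\theta$ need not be identified, even with $d=1$, $K=2$ and $\eta=1/6$.*

### 3.2 Application to causal inference and sequential decisions

An Average Treatment Effect (ATE) is the difference between the values of two constant policies. The lower bound in Theorem 3.3 uses a constant target and perturbs only one action. Hence the minimax rate for the ATE under latent overlap is also $n^{-1/4+o(1)}$, although the usual positivity assumption may fail at every covariate value.

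The rate extends to $T$ stages. At stage $t$ the policy sees $S_t=U_t+G_t$, with fresh noise $G_t\sim\gamma$, and draws $A_t$ given $(S_{1:t},A_{1:t-1})$. The next latent state is drawn from an unknown kernel given $(U_{1:t},A_{1:t})$. The final outcome $Y\in[-1,1]$ is drawn from an unknown kernel given $(U_{1:T},A_{1:T})$.

**Corollary 3.8.** *Suppose that $\mathbb P_{\pi^b}(A_t=a\mid U_{1:t},S_{1:t-1},A_{1:t-1})\ge\eta$ almost surely for all $t$ and $a$, where $\eta\le1/(K+8)$. For every fixed $T$, the minimax risk from $n$ trajectories is $n^{-1/4+o(1)}$.*

Thus sensor noise makes the logs of a deterministic controller sufficient to evaluate any other controller, and the square-root loss does not compound over stages.

## 4 Related Work

Marginalised weights are studied in [1, 5, 7], where they are known, computed from an observed embedding, or learned from policy ratios. Work on deficient support restricts the target, extrapolates with a reward model [8], or assumes constant reward differences [9]. Tanaka et al. [10] evaluate rankings under deterministic logging by using the randomness of clicks. Proximal methods [11] adjust for a latent variable through two proxies, whereas we have one, and the policy acts on it.

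The closest work is that of Eckles et al. [6]. The idea of treating measurement noise as randomisation and choosing weights to balance the latent variable is theirs. They develop bias-aware inference for a scalar score and a threshold rule. To our knowledge, neither the sufficiency of latent overlap for arbitrary policies nor the resulting minimax rates were known.

Equation (2) is a form of kernel balancing [12]. Mou et al. [13] characterise OPE without overlap when the regression function lies in a reproducing kernel Hilbert space, through an instance-dependent variance functional. Latent overlap plays the role of a *source condition* in kernel regression [14], and Lemma A.2 is the step that derives such a condition from overlap. The operator concentration in Theorem 3.6 follows [14, 15]. The duality in Theorem 3.5 is standard in optimal recovery [16].

Propagation of smallness is known for the heat equation observed on sets that are thick throughout space [17]. Here the observed region need only be thick near an unknown support. Dimension-free sublevel estimates for analytic functions appear in [18], and finite Gaussian mixtures are learned from censored data in [19]. Our proofs also use the Combes–Thomas conjugation [20], Föllmer's drift [21], moment matching [22] and a truncated second moment argument [23].

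## 5 Discussion

With noisy features, overlap of an unobserved representation can replace overlap of policies. The price of not observing that representation is a change in sample complexity from $\epsilon^{-2}$ to $\epsilon^{-4+o(1)}$. Overlap of the outcome distributions alone is not enough.

**Limitations.** The noise distribution must be known, and the noise must affect outcomes only through the action. The subpolynomial factors can be large at practical sample sizes, and we report no experiments. Theorem 3.6 excludes exactly observed features, and the constants in Theorem 3.4(a) do not match.

**Future work.** It would be useful to adapt to an unknown noise level and to find the joint dependence on $n$ and $d$ for unrestricted latent laws. We also do not know whether policy optimisation admits a better exponent than evaluation.

## A Proofs

### A.1 The balance equation

Let $\psi$ be the $N(0,I/2)$ density, and write $\psi_x=\psi(\cdot-x)$ and $\phi_x=\phi(\cdot-x)$. On $L^2(\mathbb R^d)$ let $Jq=\psi*q$. Then $Jq(x)=\langle\psi_x,q\rangle$, $J^2q=\phi*q$ and $\|\psi_x\|^2=\phi(0)\le1$.

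Given $b:\mathbb R^d\to[0,1]$, define
$$\Sigma=JbJ,\qquad q_y=\lambda(\lambda+\Sigma)^{-1}\psi_y,\qquad c(x,y)=\langle\psi_x,q_y\rangle .$$
Since $0\preceq\Sigma\preceq I$,
$$c(x,y)^2\le c(x,x)\,c(y,y),\qquad 0<c(x,x)\le1.\tag{4}$$
Applying $J$ to $(\lambda+\Sigma)q_y=\lambda\psi_y$, and pairing the same identity with $q_y$, gives respectively
$$\lambda c(\cdot,y)+\phi*(b\,c(\cdot,y))=\lambda\phi_y,\tag{5}$$
$$\lambda\|q_y\|^2+\int b\,c(\cdot,y)^2=\lambda c(y,y).\tag{6}$$

**Lemma A.1.** *Let $f\in C^k[0,r]$ be real, with $|f|\le\delta$ on a subset of measure at least $m>0$. Then*
$$\sup|f|\le\delta(2er/m)^k+r^k\sup|f^{(k)}|/k! .$$

*Proof.* The set $E=\{|f|\le\delta\}$ is closed. For $j=1,\dots,k$, let $t_j$ be the least $t$ with $|E\cap[0,t]|=jm/k$. Then $t_j\in E$ and $|t_i-t_j|\ge|i-j|m/k$. The absolute values of the Lagrange basis polynomials at these nodes sum to at most
$$\sum_{j=1}^k\frac{(rk/m)^{k-1}}{(j-1)!\,(k-j)!}=\frac{(2rk/m)^{k-1}}{(k-1)!}\le(2er/m)^k .$$
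The interpolation remainder formula gives the second term. ∎

**Lemma A.2.** *If $\phi*b(u)\ge\eta$, then $\sqrt{c(u,u)}\le\varepsilon(\lambda,\eta)$.*

*Proof.* Let $f=Jq_u/\sqrt{c(u,u)}$, so that $f(u)=\sqrt{c(u,u)}$. By (6), $\int bf^2\le\lambda$ and $\|q_u\|^2\le c(u,u)$. Since $|\psi(x+iy)|=e^{|y|^2}\psi(x)$, the function $f$ is entire and $|f(x+iy)|\le e^{|y|^2}$.

Put $\delta=2\sqrt{\lambda/\eta}$. Markov's inequality gives $\int b\phi_u1\{|f|>\delta\}\le\eta/4$, and Gaussian concentration gives $\mathbb P(|G|>r)\le\eta/4$. Hence
$$\mathbb P\big(|G|\le r,\ |f(u+G)|\le\delta\big)\ge\eta/2 .$$
The length and direction of $G$ are independent. So for some unit vector $\omega$, the set $\{t\in[0,r]:|f(u+t\omega)|\le\delta\}$ has measure at least $m=\eta/(2\chi_d)$.

Along this line, Cauchy's estimate with radius $\sqrt{k/2}$ gives $|f^{(k)}|/k!\le(2e/k)^{k/2}$. Now apply Lemma A.1, noting that $2er/m=\Lambda$. ∎

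**Lemma A.3.** *If $L\ge4$ and $\alpha=L^{-1/2}$, then $|c(x,y)|\le2\lambda^{-1}e^{-\alpha|x-y|}$.*

*Proof.* Choose a unit vector $\omega$ with $\omega\cdot(x-y)=|x-y|$. For $\tau\in\mathbb C$, put $m_\tau(t)=e^{\tau\omega\cdot t}$ and
$$T_\tau f=\sqrt b\,\big[(m_\tau\phi)*(\sqrt bf)\big].$$
This is an entire family of bounded operators. With $V=\sqrt bJ$, the identity $\lambda(\lambda+V^*V)^{-1}=I-V^*(\lambda+VV^*)^{-1}V$ gives
$$c(x,y)=\phi(x-y)-\big\langle\sqrt b\,\phi_x,\ (\lambda+T_0)^{-1}\sqrt b\,\phi_y\big\rangle .$$

For real $|\tau|\le\alpha$, the Fourier transform of $m_\tau\phi$ has real part $e^{\tau^2/2-|\xi|^2/2}\cos(\tau\omega\cdot\xi)$. This is negative only if $|\xi|>\pi/(2\alpha)$, so it is at least $-e^{1/(2L)}\lambda^{\pi^2/8}\ge-\lambda/2$. An imaginary part in $\tau$ merely translates the transform. Thus on the strip $|\operatorname{Re}\tau|\le\alpha$,
$$\operatorname{Re}\langle f,(\lambda+T_\tau)f\rangle\ge\tfrac\lambda2\|f\|^2,\qquad\text{and so}\qquad\|(\lambda+T_\tau)^{-1}\|\le2/\lambda .$$

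The function
$$\mathcal I(\tau)=\int m_{-\tau}\sqrt b\,\phi_x\cdot(\lambda+T_\tau)^{-1}\big(m_\tau\sqrt b\,\phi_y\big)$$
is therefore continuous on the strip and analytic inside it. For imaginary $\tau$ we have $T_\tau=m_\tau T_0m_{-\tau}$, so $\mathcal I(\tau)=\mathcal I(0)$. Hence $\mathcal I$ is constant, and
$$|\mathcal I(0)|=|\mathcal I(\alpha)|\le\frac2\lambda\|m_{-\alpha}\phi_x\|\,\|m_\alpha\phi_y\|=\frac2\lambda(4\pi)^{-d/2}e^{\alpha^2}e^{-\alpha|x-y|}\le\frac{e^{-\alpha|x-y|}}\lambda .$$
Finally, $\phi(x-y)\le e^{-\alpha|x-y|}$. ∎

*Proof of Lemma 3.1.* By Lemma A.3, the function
$$g(x)=\lambda^{-1}\int c(x,y)h(y)\,dy\tag{7}$$
is bounded. Integrating (5) against $h(y)/\lambda$ shows that it solves (2).

Suppose a bounded $g_0$ solves (2) with $h=0$. Pair that equation with the integrable function $b\,c(\cdot,y)$ and use (5). This gives $\phi*(bg_0)(y)=0$, so $g_0(y)=0$. ∎

The expansion $(\lambda+\Sigma)^{-1}=\sum_{j\ge0}(I-\Sigma)^j/(1+\lambda)^{j+1}$ shows that the weights are jointly measurable in $(z,s)$.

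*Proof of Proposition 3.2.* Let $D=4L^{3/2}$. Since $e^{-\alpha D/2}=\lambda^2$,
$$\int_{|y-u|>D}2\lambda^{-1}e^{-\alpha|y-u|}dy\le C_dL^{d/2}\lambda .\tag{8}$$

For (i), apply Minkowski's inequality to (7) in $L^2(b\phi_u)$. By (4) and (6), the norm of $c(\cdot,y)$ in this space is at most $\sqrt\lambda$. By Lemma A.3 it is also at most $2\lambda^{-1}e^{-\alpha|y-u|}(\mathbb Ee^{|G|})^{1/2}$. Use the first bound for $|y-u|\le D$ and the second, with (8), elsewhere. This gives $\|g\|_{L^2(b\phi_u)}\le C_dL^{3d/2}\lambda^{-1/2}$.

For (ii), the imbalance equals $\lambda|g(u)|\le\int|c(u,y)|h(y)\,dy$. Under either hypothesis, (4) and Lemma A.2 bound the integrand by $\varepsilon(\lambda,\eta)$. Use this for $|y-u|\le D$ and (8) elsewhere, noting that $\lambda\le\varepsilon(\lambda,\eta)$. ∎

### A.2 Minimax rates

All our lower bounds compare two instances with $Z$ absent, $Y\in\{-1,1\}$ and the same law of $U$. Under $P_0$, the outcome is an independent fair sign. Under $P_1$ the same holds, except that action 1 has conditional mean outcome $\mu(U)$.

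Put $p(s)=\mathbb E\phi(s-U)$, $F(s)=\mathbb E[\mu(U)\phi(s-U)]$, $b=\pi^b(1\mid\cdot)$ and $h=\pi^*(1\mid\cdot)$. Each policy splits its remaining probability equally among the other actions. For one observation,
$$\theta_1-\theta_0=\int hF,\qquad\chi^2(P_1\|P_0)=\int\frac{bF^2}p,\qquad {\rm TV}(P_1,P_0)=\frac12\int b|F|.\tag{9}$$
By Le Cam's two-point bound, the risk is at least $\frac12|\theta_1-\theta_0|(1-{\rm TV}(P_1^n,P_0^n))$. If $\chi^2\le1/(4n)$, Pinsker's inequality makes this at least $|\theta_1-\theta_0|/4$.

We use the following construction twice. It involves only the first coordinate, and the other coordinates of $U$ are zero. For even $k$ and $\Delta>0$, let $u_j=(2j-k)\Delta$ for $0\le j\le k$, and set
$$\mathbb P(U=u_j)=\frac{2^{-k}}N\binom kje^{u_j^2/2},\qquad\mu(u_j)=(-1)^j,\qquad b(s)=1\{|s|\le\beta\}.$$
The normalising constant satisfies $N\le e^{k^2\Delta^2/2}$. The binomial theorem and $|\tanh x|\le|x|$ give
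$$p(s)=\frac{\phi(s)\cosh^k(\Delta s)}N,\qquad F(s)=\frac{\phi(s)\sinh^k(\Delta s)}N,\qquad\chi^2\le(\Delta\beta)^{2k}.\tag{10}$$

*Proof of Theorem 3.3.* (a) By (1) and Proposition 3.2, the root mean squared error is at most
$$C_dKL^{3d/2}\big(\varepsilon(\lambda,\eta)+(n\lambda)^{-1/2}\big).\tag{11}$$
For both choices of $\lambda$ we have $L/\log L=(2+o(1))\kappa_n$. With $\lambda=n^{-1/2}\Lambda^{-2\kappa_n}$, (3) bounds (11) by $n^{-1/4}\Lambda^{(1+o(1))\kappa_n}$. This is eventually at most $n^{-1/4}(2\Lambda)^{\kappa_n}$, which has the stated form. With $\lambda=n^{-1/2}$, the bound is $n^{-1/4}\Lambda^{(2+o(1))\kappa_n}$.

(b) Take $\Delta=1/k$, $\beta=10\eta\le1$ and $h\equiv1$. Then $|U|\le1$. Action 1 has latent propensity between $2\beta\phi(2)\ge\eta$ and $2\beta\phi(0)\le8\eta$. Each other action has latent propensity at least $(1-8\eta)/(K-1)\ge\eta$. By (9), (10) and $\mathbb EG^k\ge(k/e)^{k/2}$,
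$$\theta_1-\theta_0\ge e^{-1/2}k^{-k}\,\mathbb EG^k\ge e^{-1/2}(ek)^{-k/2}.$$

Let $k$ be the least positive even integer with $(k/\beta)^{2k}\ge4n$. Then $\chi^2\le1/(4n)$ and $k=(2+o(1))\kappa_n$. Minimality gives $(k/\beta)^{2k}\le4n(ek/\beta)^4$. Therefore
$$\theta_1-\theta_0\ge\frac{\beta}{e^{3/2}k}(4n)^{-1/4}(e\beta)^{-k/2}=n^{-1/4}(10e\eta)^{-\kappa_n}e^{o(\kappa_n)}.$$
The claim follows because $10e<30$. ∎

*Proof of Theorem 3.4.* (a) For the upper bound, put $\ell=\sqrt{\log n}/20$, $t=e^{-\ell/4}$ and $\lambda=n^{-1/2}$. Use the MB estimator with the trimmed target
$$h(s)=\pi^*(a\mid z,s)\,1\{e_{\pi^b}(a\mid z,s)\ge t^4\}.$$
The Cauchy–Schwarz inequality gives
$$(\phi*b(u))^2\le e^{|s-u|^2}\,\phi*b(s).\tag{12}$$
Hence trimming changes the value by at most
$$\mathbb P_{\pi^*}\big(e_{\pi^b}(A\mid Z,U)<t\big)+\mathbb P\big(|G|^2>2\log(1/t)\big)\le\sqrt{BKt}+2^{d/2}\sqrt t .$$
The first term uses $\mathbb E_{\pi^b}v^2\le B$ and the fact that the event has behaviour probability at most $Kt$. The second uses $\mathbb Ee^{|G|^2/4}=2^{d/2}$.

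By the second case of Proposition 3.2(ii), the remaining error obeys (11) with $\eta=t^4=e^{-\ell}$. For large $n$ we have $r^2\le3\ell$ and $\Lambda\le e^{3\ell/2}$. Taking $k=\lceil50\ell\rceil$ gives
$$\varepsilon(\lambda,\eta)\le n^{-1/4}e^{80\ell^2}+e^{-25\ell}=n^{-1/20}+e^{-25\ell}.$$
The total error is thus $O(\sqrt t)=O(e^{-\sqrt{\log n}/160})$.

For the lower bound, take $\Delta=k^{-1/2}$, $\beta=e^{-k}$ and $h(s)=b(s-4\sqrt k)$. Then $|U|\le\sqrt k$. For $|s|\le\beta$ and $|u|\le\sqrt k$,
$$\frac{\phi(s+4\sqrt k-u)}{\phi(s-u)}=e^{-8k+4\sqrt k(u-s)}\le1 .$$
So $v\le1$ for action 1. For the other actions, $v\le1/(1-\beta)\le B$ once $k$ is large. In particular, $\mathbb E_{\pi^b}v^2\le B$.

On the support of $h$ we have $\sinh(\Delta s)\ge1$, so
$$\theta_1-\theta_0\ge e^{-k/2}\,2\beta\,\phi(5\sqrt k)\ge\tfrac34e^{-14k},\qquad\chi^2\le e^{-2k^2}.$$
Take the least even $k\ge\sqrt{\log(4n)/2}$ and use $14/\sqrt2<10$.

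(b) Take $b\equiv0$, $h\equiv1$ and $\mu\equiv\min(B-1,1)$. Both instances have $w\le B$, and they give the same law to the data. ∎

### A.3 High-dimensional contexts

We use the following consequence of [21, Proposition 1 and Theorem 2].

**Föllmer coupling.** *If $\gamma(\Omega)\ge e^{-H}$, there are random vectors $G\sim\gamma$ and $V$ such that $G+V\in\Omega$ almost surely, $\mathbb E|V|^2\le2H$, and ${\rm KL}({\rm Law}(G+\tau V)\,\|\,\gamma)\le\tau^2H$ for all $\tau\in[0,1]$.*

Indeed, Theorem 2 there writes Brownian motion conditioned to lie in $\Omega$ at time 1 as $W_t+\int_0^tv_s\,ds$. Here $W$ is a Brownian motion, $v$ is adapted, and $\frac12\mathbb E\int_0^1|v_s|^2ds=\log(1/\gamma(\Omega))$. Proposition 1 there bounds the relative entropy of any drifted Brownian motion by half the expected energy of its drift. Apply it to the drift $\tau v$, and take $G=W_1$ and $V=\int_0^1v_s\,ds$.

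**Lemma A.4.** *Let $\nu$ be a signed measure on $\{|u|\le M\}$ of total variation norm at most 1, and let $f=(\phi*\nu)/\phi$. Let $b:\mathbb R^d\to[0,1]$ satisfy $\int b\,d\gamma\ge\eta_0>0$. Then for every integer $k\ge1$,*
$$\int|f|\,d\gamma\le C^k\Big(k^{k/2}\int b|f|\,d\gamma+k^{-k/2}\Big),$$
*where $C$ depends only on $M$ and $\eta_0$.*

*Proof.* We have $f(x)=\int e^{u\cdot x-|u|^2/2}d\nu(u)$. Define $\bar f$ in the same way from $|\nu|$, so that $\int\bar f\,d\gamma\le1$. Put $\delta=\int b|f|\,d\gamma$ and $E=\{|f|\le2\delta/\eta_0\}$. Markov's inequality gives $\gamma(E)\ge\eta_0/2$.

Let $H\ge1$, let $\gamma(\Omega)\ge e^{-H}$, and take the Föllmer coupling. For $\tau\le\tau_0:=\eta_0/(4\sqrt H)$, Pinsker's inequality gives $\mathbb P(G+\tau V\in E)\ge\eta_0/4$. So, with probability at least $\eta_0/8$, at least a fraction $\eta_0/8$ of the values $\tau\in[0,\tau_0]$ satisfy $G+\tau V\in E$.

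The events $|V|^2>64H/\eta_0$ and $\bar f(G)>32/\eta_0$ each have probability at most $\eta_0/32$. Fix a realisation that avoids both, has the preceding property, and satisfies $G+V\in\Omega$. For $\tau\in[0,1]$,
$$\Big|\frac{d^k}{d\tau^k}f(G+\tau V)\Big|\le(M|V|)^ke^{M|V|}\bar f(G).$$
Lemma A.1 on $[0,1]$, with $m=\eta_0^2/(32\sqrt H)$, now gives
$$|f(G+V)|\le t_H:=C_1^kH^{k/2}e^{C_1\sqrt H}(\delta+k^{-k}),$$
where $C_1$ depends only on $M$ and $\eta_0$.

Every set of measure at least $e^{-H}$ therefore contains a point where $|f|\le t_H$. Hence $\gamma(|f|>t_H)<e^{-H}$, and
$$\int|f|\,d\gamma\le\sum_{H=1}^\infty e^{1-H}t_H .$$
The bound $H^{k/2}\le k^{k/2}e^{H/2}$ completes the proof. ∎

*Proof of Theorem 3.5.* (a) For almost every $z$ and every $a$, Assumption 2.2 and (12) give $\int b\,d\gamma\ge\eta_0:=\eta^2e^{-M^2}$. Put $B_k=C^kk^{k/2}$ and $\epsilon_k=C^kk^{-k/2}$, with $C$ from Lemma A.4. We claim that some $g$ satisfies
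$$\|g\|_\infty\le B_k,\qquad\sup_{|u|\le M}|\phi*(bg)(u)-\phi*h(u)|<2\epsilon_k .$$

Otherwise, in the space of continuous functions on the ball, $\phi*h$ lies outside the open convex $2\epsilon_k$-neighbourhood of $\{\phi*(bg):\|g\|_\infty\le B_k\}$. By the Hahn–Banach theorem, some signed measure $\nu$ of norm 1 then satisfies
$$\int hf\,d\gamma\ge B_k\int b|f|\,d\gamma+2\epsilon_k .$$
This contradicts Lemma A.4. For measurability in $z$, choose the first suitable $g$ in a fixed countable $L^2(\gamma)$-dense subset of $\{\|g\|_\infty\le B_k\}$.

By (1), these weights give error at most $2K\epsilon_k+B_k/\sqrt n$, where $K\le1/\eta$. Take the least $k$ with $k^k\ge\sqrt n$. Then $k^k\le ek\sqrt n$ and $k=O(\kappa_n)$, which proves the bound.

(b) Work in dimension $d+1$, with coordinates $0,\dots,d$, and put $t=\sqrt{2\log d}$. With probability $1/3$, let $U=0$ and $\mu(U)=-1$. Otherwise, let $U$ be $t$ times a uniformly chosen coordinate vector among $1,\dots,d$, and let $\mu(U)=1$. Take $h\equiv1$ and
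$$b(s)=1\{s_0>0,\ \max_{j\ge1}s_j\le t\}.$$
As $d\to\infty$, the latent propensity of action 1 tends to $1/2$ at $U=0$ and to $1/4$ otherwise. So Assumption 2.2 eventually holds with $\eta=1/5$. Also $\theta_1-\theta_0=1/3$.

Where $b=1$, we have $F/\phi=\frac23(\mathcal L-\frac12)$, with
$$\mathcal L(s)=\frac1d\sum_{j=1}^de^{ts_j-t^2/2}1\{s_j\le t\}.$$
Under $\gamma$, this has mean $1/2$ and variance at most $d^{-1}e^{t^2}\mathbb P(N(0,1)>t)\le1/t$. By (9), ${\rm TV}(P_1^n,P_0^n)\le nt^{-1/2}\to0$. Le Cam's bound therefore tends to $1/6$. ∎

### A.4 Extensions

*Proof of Theorem 3.6.* For simplicity, suppose that we have two samples of size $n$. Put $\ell=\log n$, $\lambda=n^{-1/2}\ell^{2d+1}$ and $D=\ell^2$. Constants may depend on $d,K,\eta,M$, and $n$ is large. The tail condition gives $\mathbb P(|S|>D)\le n^{-2}$.

*The estimator.* Let $p$ be the density of $S$. From the first sample, obtain $\hat p$ by Fourier inversion of the empirical characteristic function over $\{|\xi|\le\ell\}$. The true characteristic function is bounded by $e^{-|\xi|^2/2}$, so $\mathbb E\|\hat p-p\|_\infty\le C\ell^d/\sqrt n$. With probability $1-O(1/\ell)$, the function $\bar p=\max(\hat p,0)+\lambda$ therefore satisfies
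$$\max(p,\lambda)\le\bar p\le p+2\lambda .$$
We condition on a first sample for which this holds.

For each action $a$, use the second sample to define
$$\hat\Sigma=\frac1n\sum_{i:A_i=a}\frac{\psi_{S_i}\otimes\psi_{S_i}}{\bar p(S_i)},\qquad\hat q_a=(\lambda+\hat\Sigma)^{-1}\frac1n\sum_{i:A_i=a}Y_i\psi_{S_i}.$$
Set $\hat\theta(\pi)=\sum_a\int_{|s|\le D}\pi(a\mid s)\,J\hat q_a(s)\,ds$.

Let $q^\circ_a=\mathbb E[\mu(U,a)\psi_U]$ and $F_a=Jq^\circ_a$. Then $|F_a|\le p$, $\mathbb E[Y\mid S,A=a]=F_a(S)/p(S)$, and $\mathbb E_\pi[Y]=\sum_a\int\pi(a\mid s)F_a(s)\,ds$. Since $\|Jq\|_\infty\le\|q\|$, it suffices to prove $\|\hat q_a-q^\circ_a\|\le n^{-1/4+o(1)}$. Fix $a$ and drop it from the notation.

*The design operator.* Put $b=\pi^b(a\mid\cdot)\,p/\bar p\in[0,1]$, and define $\Sigma$ and $c$ from this $b$ as in Section A.1. Then $\mathbb E\hat\Sigma=\Sigma$. Moreover, $\int_{|s|>D}b\le n^{-2}/\lambda$, so $\int b\le C\ell^{2d}$. Let $Q=(\lambda+\Sigma)^{-1/2}$ and
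$$\mathcal N=\operatorname{tr}(Q\Sigma Q)=\int b(s)\|Q\psi_s\|^2ds .$$

The generating function of the Hermite polynomials gives
$$\psi_s=\phi(0)^{1/2}e^{-|s|^2/2}\sum_{j\in\mathbb N_0^d}\frac{s^j}{\sqrt{j!}}\,\mathsf h_j$$
for orthonormal, suitably scaled Hermite functions $\mathsf h_j$. Let $\Pi$ project onto those of total degree at most $N=\lceil e^2D^2\rceil$. For $|s|\le D$,
$$\|(I-\Pi)\psi_s\|^2\le\mathbb P({\rm Poisson}(D^2)>N)\le e^{-N}.$$
Since $Q\Sigma Q\preceq I$ and $Q\Sigma Q\preceq\Sigma/\lambda$,
$$\mathcal N\le(N+1)^d+\lambda^{-1}\int b(s)\|(I-\Pi)\psi_s\|^2ds\le C\ell^{4d}.$$

The bounds $\bar p\ge\lambda$ and $\|Q\psi_s\|^2\le1/\lambda$ give
$$\mathbb E\|Q(\hat\Sigma-\Sigma)Q\|_{\rm HS}^2\le\frac{\mathcal N}{n\lambda^2}=O(\ell^{-2}).$$
So $\|Q(\hat\Sigma-\Sigma)Q\|\le1/2$ with probability $1-O(\ell^{-2})$.

*The error.* We have $\hat q-q^\circ=(\lambda+\hat\Sigma)^{-1}(\zeta-\lambda q^\circ)$, where
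$$\zeta=\frac1n\sum_{i:A_i=a}\Big(Y_i-\frac{F(S_i)}{\bar p(S_i)}\Big)\psi_{S_i}.$$
On the preceding event,
$$\|\hat q-q^\circ\|\le2\lambda^{-1/2}\big(\|Q(\zeta-\mathbb E\zeta)\|+\|Q\,\mathbb E\zeta\|+\lambda\|Qq^\circ\|\big).\tag{13}$$

The first norm has second moment at most $8\mathcal N/n$, so it is at most $\lambda$ with probability $1-O(\ell^{-2})$.

For the second, $\mathbb E\zeta=J[b\,(F/p)(\bar p-p)]$ and $\|QJ\sqrt b\|\le1$. It is therefore at most $2\lambda(\int b)^{1/2}\le C\lambda\ell^d$.

For the third, $\lambda\|Qq^\circ\|\le\sqrt\lambda\,\mathbb E\sqrt{c(U,U)}$. Wherever $p\ge\lambda$ we have $b\ge\pi^b(a\mid\cdot)/3$, so
$$\phi*b(U)\ge\tfrac13\big(\eta-\mathbb P(p(S)<\lambda\mid U)\big).$$
Also $\mathbb P(p(S)<\lambda)\le C\lambda D^d+n^{-2}$. By Markov's inequality, $\phi*b(U)\ge\eta/6$ except with probability $C\lambda\ell^{2d}$. Lemma A.2 and (4) then give
$$\mathbb E\sqrt{c(U,U)}\le\varepsilon(\lambda,\eta/6)+C\lambda\ell^{2d}.$$
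By (3), the right side of (13) is at most $\lambda^{1/2-o(1)}=n^{-1/4+o(1)}$. A union bound over the actions finishes the proof. ∎

*Proof of Proposition 3.7.* (a) Let $\psi\in L^2$ have Fourier transform $\sqrt{\hat\varphi}$, and define $J$ and $c$ as before. Then (4)–(6) hold with $\varphi$ in place of $\phi$ and with $c(x,x)\le\varphi(0)=\sup\varphi$.

Fix $\epsilon>0$ and take $\lambda=n^{-1/2}$. Truncate the target to $|s|\le n^\epsilon$, which changes the value by $O(1/n)$ by the moment bounds. Define $g$ by (7). Since $h$ now has bounded support, the proof of Proposition 3.2 does not need Lemma A.3. It gives imbalance $O(n^{d\epsilon})\sqrt{c(u,u)}$ and second moment $O(n^{2d\epsilon}/\lambda)$.

In the proof of Lemma A.2, take $\delta=2\sqrt{\varphi(0)\lambda/\eta}$ and choose $r$ with $\mathbb P(|G|>r)\le\eta/4$. The set $\{x:|x-u|\le r,\ |f(x)|\le\delta\}$ has volume at least $\eta/(2\varphi(0))$. It therefore meets some ray from $u$ in length at least a constant $m>0$.

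By the Cauchy–Schwarz inequality in the Fourier domain, $f$ is entire and bounded by a constant $C_t$ on $\{x+iy:|y|\le t\}$. Cauchy's estimate and Lemma A.1 give
$$\sqrt{c(u,u)}\le\delta(2er/m)^k+C_t(r/t)^k .$$
With $k=\lceil L/(2\log(t/r))\rceil$ and $t$ a large constant, this is $O(\lambda^{1/2-\epsilon})$. Since $\epsilon$ is arbitrary, the claim follows.

(b) Let $\varphi(t)=e^{-|t|}/2$, let $U$ be uniform on $[0,1]$, and take $b(s)=1\{s<0\}$ and $h\equiv1$. Both latent propensities are at least $1/(2e)>1/6$.

Choose a smooth nonzero $F\ge0$ supported in $[0,1]$, scaled so that $\mu=F-F''$ satisfies $|\mu|\le1$. Then $\varphi*\mu=F$. In (9) the total variation is zero, whereas $\theta_1-\theta_0=\int F>0$. ∎

*Proof of Corollary 3.8.* For an action sequence $a=a_{1:T}$, let $P_a$ be the law of $U_{1:T}$ when these actions are imposed. On $\mathbb R^{dT}$ define
$$b_a(s)=\prod_{t=1}^T\pi^b(a_t\mid s_{1:t},a_{1:t-1}),$$
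and define $h_a$ likewise from $\pi^*$. Under $\pi^b$, the joint law of $(U_{1:T},S_{1:T})$ on the event $A_{1:T}=a$ is $P_a(du)\,\phi(s-u)\,b_a(s)\,ds$. Under $\pi^*$ the same holds with $h_a$.

Integrating out $s_T,\dots,s_1$ in turn and using the hypothesis gives $\phi*b_a(u)\ge\eta^T$ for $P_a$-almost every $u$. Formula (1) holds with its $a$-th expectation taken under $P_a$. Because Proposition 3.2 is pointwise in $u$, (11) holds with $(d,K,\eta)$ replaced by $(dT,K^T,\eta^T)$. Taking $\lambda=n^{-1/2}$ gives the upper bound.

For the lower bound, use the instances of Theorem 3.3(b) at the first stage. At later stages, set $U_t=0$ and let both policies be uniform. ∎
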